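# THE MINIMAX VALUE OF NEGATIVE KERNEL MASS FOR ARBITRARY DENSITY ESTIMATORS OVER SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** $f$ is a density on $R^d$ in a Sobolev ball of smoothness $s$, and risk is maximum MISE over the ball. The negative mass $U$ of a kernel is extended to every estimator that integrates to 1, linear or not. For any $\delta>0$, such an estimator with risk $R$ is matched, up to a factor $1+\delta$ and a term $O(1/n)$, by a fixed symmetric kernel with negative mass at most $(1+\delta)U+O(\sqrt R)$. This gives the exact asymptotic minimax risk for each fixed $U>0$. For $s>2$, the minimax order is $n^{-4/(d+4)}$ when $U\le n^{-2/(d+4)}$, and $U^{-d(s-2)/(2s+d)}n^{-2s/(2s+d)}$ from there to $U=1$. Pinsker's constant is attainable with bounded $U$ if and only if $d\le2$. For $d=1$, $s\ge3$ and $n^{-2/5}\ll U\ll1$, the constant and an asymptotically optimal kernel are found explicitly.

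*Key words and phrases:* Negative kernel mass, kernel adaptation, higher order kernels, minimax MISE, Pinsker constant.

## 1. Introduction

$X_1,\dots,X_n$ are independent observations with density $f$ on $R^d$. A kernel is a symmetric function $K$ in $L^1\cap L^2$ with integral 1, and it yields the estimator $\hat f(x)=(1/n)\sum_iK(x-X_i)$. The negative mass of a function $g$ is $\mathrm{neg}(g)=\int g^-$. Error is measured by $\mathrm{MISE}=E\int(\hat f-f)^2$.

For smooth $f$, a nonnegative kernel gives MISE of order $n^{-4/(d+4)}$ at best, cf. Epanechnikov (1969) and, for the $L^1$ analog, Devroye and Penrod (1984). Kernels with negative values do better, Parzen (1962) and Bartlett (1963). Higher order accuracy is also available from nonnegative kernels that are rescaled, shifted or reweighted using the data: see Abramson (1982), Samiuddin and El-Sayyad (1990), Jones et al. (1994, 1995), Hall and Minnotte (2002) and Giné and Sang (2010). These methods make negative mass appear dispensable.

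Sturgeon (1996) took the negative mass $U$ itself as the object of study. For rectangular kernels he found that its mean effect is to skew the positive kernels of nearby observations. He conjectured that such asymmetry explains the success of higher order kernels, and asked whether a recursive scheme of skewed nonnegative kernels could improve performance. In his main example $U$ tends to zero, at the rate $n^{-2/5}$. Three questions arise: (1) Can skewing, or any other nonlinear device, take the place of negative mass? (2) How much MISE reduction does a given $U$ buy? (3) Where should a small $U$ be placed? They are answered here for maximum MISE over a Sobolev ball of smoothness $s$.

Question (1) is addressed in Section 3. An observation that alters the kernels of its neighbors removes mass from some places, even if all the kernels are nonnegative. Counting this mass assigns a value of $U$ to every estimator that integrates to 1. Theorem 3.1 shows that a fixed symmetric kernel does essentially as well as any such estimator, with essentially the same negative mass, apart from a term of the order of the root MISE.

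Question (2) is addressed in Section 4. For each fixed $U>0$, the minimax MISE over all estimators with negative mass at most $U$ is asymptotic to the value of a convex problem for a single kernel. For $s>2$ this remains true whenever $U\gg n^{-2/(d+4)}$, and the order is found for every $U\ge0$. For example, if $d=1$, $s=4$ and $U\le1$, the order is
$$\min\{n^{-4/5},\;U^{-2/9}n^{-8/9}\}.$$
So Sturgeon's example lies exactly at the threshold beyond which negative mass improves the rate. At the other extreme, when $d\ge3$, every sequence of estimators attaining Pinsker's constant has negative mass tending to infinity.

Question (3) is addressed in Section 5, for $d=1$ and $s\ge3$. An asymptotically optimal kernel has an Epanechnikov core, and its negative mass lies in narrow, equally spaced lobes far from the core.

The two ends of this trade-off were known. One is the case of a fixed nonnegative kernel. The other is the unconstrained minimax theory of Pinsker (1980), carried to densities by Efroimovich and Pinsker (1982) and Golubev (1992). We know of no published bound that relates the MISE of a nonlinear estimator to its negative mass. The closest analog is the theorem of Harten et al. (1976) that monotone difference schemes, even nonlinear ones, have only first order accuracy. Our proof uses Pinsker's Gaussian priors, the projection of Hájek (1968), and the integration by parts behind the van Trees inequality, cf. Gill and Levit (1995).

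## 2. Preliminaries

Write $\mathcal Fg(\xi)=\int e^{i\xi\cdot x}g(x)dx$ and $k=\mathcal FK$. The $L^2$ norm is $\|\cdot\|$, and $K_h(x)=h^{-d}K(x/h)$. The notation $a\asymp b$ means that $a/b$ is bounded above and away from zero, and $a\sim b$ means that $a/b\to1$.

DEFINITION 2.1. For $s>0$ and $Q>0$, $\mathcal S$ is the set of densities with $|f|_s^2\le Q$, where
$$|g|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\mathcal Fg(\xi)|^2d\xi .$$
For a square integrable density $f_*$, $\mathcal S(f_*)$ is the set of densities with $|f-f_*|_s^2\le Q$.

DEFINITION 2.2. An estimator is a jointly measurable function $\hat f(x;X_1,\dots,X_n)$ that is integrable in $x$ with integral 1. It has *negative mass at most $U$* on a class of densities if there are jointly measurable functions $K_i(x;X_1,\dots,X_n)$, each with integral 1 in $x$, such that

(a) $n\hat f-K_i$ does not depend on $X_i$;

(b) $(1/n)\sum_iE_f\{\mathrm{neg}(K_i)\}\le U$ for every $f$ in the class.

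$R_n(U)$ is the infimum of $\sup_{\mathcal S}\mathrm{MISE}$ over estimators with negative mass at most $U$ on $\mathcal S$.

For a kernel estimator one may take $K_i=K(\cdot-X_i)$ and $U=\mathrm{neg}(K)$. In general one may take $K_i=n\hat f-(n-1)\hat f_{-i}$, where $\hat f_{-i}$ is any estimator computed without $X_i$. Then $\mathrm{neg}(K_i)$ is the mass that the arrival of $X_i$ removes from the contribution of the other observations. No symmetry or localization of $K_i$ is required, and $\hat f$ need not depend smoothly on the data.

If $\hat f$ is an average of adaptively skewed nonnegative kernels, its $i$-th summand does not usually satisfy (a), since the other summands depend on $X_i$.

DEFINITION 2.3. For a kernel $K$,
$$B(K)=\sup_{\xi\ne0}\frac{|1-k(\xi)|}{|\xi|^s},\qquad M_n(K)=\frac{\|K\|^2}{n}+QB(K)^2 .$$
Also,
$$P(U)=\inf\{\|K\|^2+B(K)^2:\mathrm{neg}(K)\le U\},\qquad r_n=Q^{d/(2s+d)}n^{-2s/(2s+d)} .$$

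Dilation preserves negative mass, while $\|K_h\|^2=h^{-d}\|K\|^2$ and $B(K_h)=h^sB(K)$. Taking $h=(nQ)^{-1/(2s+d)}$ gives
$$\inf\{M_n(K):\mathrm{neg}(K)\le U\}=r_nP(U).\tag{2.1}$$

PROPOSITION 2.1. *For any kernel $K$ there is a nonnegative estimator with negative mass at most $\mathrm{neg}(K)$ and MISE at most $M_n(K)$ on $\mathcal S$. In particular, $R_n(U)\le r_nP(U)$.*

PROOF. The kernel estimator has integrated variance at most $\|K\|^2/n$. By Plancherel's theorem, its integrated squared bias is at most $QB(K)^2$.

Let $u=\sum_jK(\cdot-X_j)$ and choose $a\ge0$ with $\int(u-a)^+=n$. The truncated estimator $(u-a)^+/n$ is at least as close in $L^2$ to every density as $u/n$ is, Gajek (1986) and Glad et al. (2003). Let $u_i=u-K(\cdot-X_i)$, choose $a_i\ge0$ with $\int(u_i-a_i)^+=n-1$, and put $K_i=(u-a)^+-(u_i-a_i)^+$. If $a\le a_i$, then $K_i\ge-K^-(\cdot-X_i)$. If $a>a_i$, then $K_i\le K^+(\cdot-X_i)$. Since $\int K_i=1$, both cases give $\mathrm{neg}(K_i)\le\mathrm{neg}(K)$. □

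## 3. Reduction of an arbitrary estimator to a fixed symmetric kernel

THEOREM 3.1. (i) *Let $\delta>0$ and $A=1+\delta$. There is a constant $C=C(d,s,Q,\delta)$ with the following property, for all $n\ge1$ and $U\ge0$. If an estimator has negative mass at most $U$ and MISE at most $R$ on $\mathcal S$, then some kernel $K$ satisfies*
$$\mathrm{neg}(K)\le AU+C\sqrt R,\qquad M_n(K)\le AR+C/n .$$

(ii) *If $f_*$ is bounded away from zero on some cube, the same holds with $\mathcal S(f_*)$ in place of $\mathcal S$, for constants $A$ and $C$ depending on $(d,s,Q,f_*)$.*

The kernel will be built by averaging the $K_i$ over the data, the location of $X_i$ and a prior. Since $U$ may be very small, the averaging must preserve total mass exactly. This dictates the choice of base density.

Fix $0<\varepsilon<1/10$. In this section, constants $C$ may depend on $(d,s,Q,\varepsilon,f_*)$ but not on $n$, $U$, $R$ or the estimator. The constants in $O(\varepsilon)$ are absolute.

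Let $D=[-1/2,1/2]^d$ and $\Gamma=2\pi Z^d$. For an integer $\nu>s$, let $f_0$ be the density proportional to
$$1_D(x)\prod_{l=1}^d(1-\sin^{2m}\pi x_l)^\nu ,$$
with $m$ so large that $f_0\le1+\varepsilon$. Then $f_0$ is in $C^\nu(R^d)$ and agrees on $D$ with a trigonometric polynomial.

Dividing the observations by $L$ multiplies $Q$ by $L^{2s+d}$, multiplies MISE and $M_n$ by $L^d$, and preserves negative mass. So in part (i) we may assume $|f_0|_s\le\varepsilon\sqrt Q$, and we put $f_*=f_0$ and $p=1$. In part (ii) we may translate and rescale so that $f_*\ge pf_0$ for some $0<p\le1$. In both cases,
$$\text{the class contains every density } f \text{ with } |f-f_*|_s\le(1-\varepsilon)\sqrt Q.\tag{3.1}$$

DEFINITION 3.1. Let $T\ge2$ exceed the length of every frequency of $f_0$ on $D$, let $\Lambda=\{\eta\in\Gamma:|\eta|>T\}$, and let $0<\gamma<1$. $\mathcal W$ is the convex set of finitely supported sequences $(w_\eta)_{\eta\in\Lambda}$ with
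$$w_\eta=w_{-\eta},\qquad0\le w_\eta\le\gamma,\qquad\textstyle\sum w_\eta\le1 .$$
The functions $e_\eta(x)=\cos\eta\cdot x+\sin\eta\cdot x$ are orthonormal on $D$. For a vector $\theta$ indexed by the support of $w$, put
$$W_\theta=\sum\theta_\eta e_\eta,\qquad f_\theta=f_*+f_0W_\theta .$$

By the choice of $T$, for $\eta\in\Lambda$,
$$\int f_0e_\eta=0,\qquad\int f_0e_\eta^2=1.\tag{3.2}$$
In particular, $\int f_\theta=1$. Write $\partial_\eta=\partial/\partial\theta_\eta$.

PROPOSITION 3.1. *$T$ and $\gamma$ can be chosen so that for every $w\in\mathcal W$ there is a prior density $\Pi(\theta)$, with compact support and Lipschitz square root, such that:*

(a) *on the support of $\Pi$, $f_\theta$ is in the class and $f_\theta\ge(1-\varepsilon)pf_0$;*

(b) *for $w_\eta>0$, $J_\eta=4\int(\partial_\eta\sqrt\Pi)^2d\theta\le(1+O(\varepsilon))|\eta|^{2s}/(Qw_\eta)$.*

PROOF. Define the norm
$$N(\theta)=\max\left\{\frac{|f_0W_\theta|_s}{(1-\varepsilon)\sqrt Q},\ \frac{\|W_\theta\|_\infty}{p\varepsilon}\right\}.$$
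By (3.1), the conclusions in (a) hold where $N\le1$. Let the $\theta_\eta$ be independent centered normal variables with variances
$$\sigma_\eta^2=(1-5\varepsilon)^2Qw_\eta|\eta|^{-2s},$$
and let $\varphi$ be their joint density. We first arrange that, for all $w\in\mathcal W$,
$$\Pr(N>1-\varepsilon)\le\varepsilon^4.\tag{3.3}$$

The part of $W_\theta$ with $2^j\le|\eta|<2^{j+1}$ has pointwise variance at most $2Q2^{-2js}$. By Bernstein's inequality for trigonometric polynomials, its supremum norm is at most twice its largest absolute value on a grid of $C2^{jd}$ points. Hence
$$E\|W_\theta\|_\infty\le C\sum_{2^{j+1}>T}\sqrt j\,2^{-js},$$
which tends to zero as $T\to\infty$.

Next, $|f_0e_\eta|_s^2+|f_0e_{-\eta}|_s^2=2|f_0e^{i\eta\cdot x}|_s^2$. By dominated convergence, $|\eta|^{-2s}|f_0e^{i\eta\cdot x}|_s^2\to\|f_0\|^2\le1+\varepsilon$ as $|\eta|\to\infty$. So, for large $T$,
$$E|f_0W_\theta|_s\le(1+\varepsilon)(1-5\varepsilon)\sqrt Q\le(1-4\varepsilon)\sqrt Q .$$
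By Leibniz's rule and interpolation, multiplication by $f_0$ maps the periodic Sobolev space of order $s$ boundedly into that on $R^d$. Thus
$$|f_0W_\theta|_s^2\le C\sum|\eta|^{2s}\theta_\eta^2.\tag{3.4}$$
It follows that $|f_0W_\theta|_s$ is a $C\sqrt\gamma$-Lipschitz function of the standard normal variables $\theta_\eta/\sigma_\eta$. By the Gaussian Poincaré inequality its variance is at most $C\gamma$. The inequalities of Markov and Chebyshev now give (3.3), for large $T$ and small $\gamma$. By (3.4) and $\|e_\eta\|_\infty\le\sqrt2$, we also have $\sigma_\eta|\partial_\eta N|\le C\sqrt\gamma\le1$ for small $\gamma$.

Put $\chi=\min\{1,(1-N)^+/\varepsilon\}$ and $\Pi=\chi^2\varphi/E\chi^2$. Then
$$\sigma_\eta^2J_\eta=\frac{E(2\sigma_\eta\partial_\eta\chi-\chi\theta_\eta/\sigma_\eta)^2}{E\chi^2}\le\frac{(1+2\varepsilon)^2}{1-\varepsilon^4},$$
by (3.3) and the bound $\sigma_\eta|\partial_\eta\chi|\le\varepsilon^{-1}1_{\{N>1-\varepsilon\}}$ almost everywhere. □

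From now on $T$ and $\gamma$ are fixed. For an even function $\bar K$ in $L^2(D)$, write $k_\eta=\int_D\bar K(z)\cos(\eta\cdot z)dz$ and
$$\Phi(\bar K,w)=\frac1n\sum_\Lambda k_\eta^2+Q\sum_\Lambda w_\eta\frac{(1-k_\eta)^2}{|\eta|^{2s}} .$$

PROPOSITION 3.2. *There is a constant $A_0=(1+O(\varepsilon))/p$ such that, under the hypotheses of Theorem 3.1, some even $\bar K\in L^2(D)$ satisfies*
$$\int_D\bar K=1,\qquad\mathrm{neg}(\bar K)\le A_0U,\qquad\Phi(\bar K,w)\le A_0R\quad\text{for all }w\in\mathcal W.$$

PROOF. First fix $w$, with its prior $\Pi$. Let $\bar V$ and $\bar B$ be the prior means of the integrated variance and the integrated squared bias, so that $\bar V+\bar B\le R$. Define
$$\kappa_\theta(x,y)=\frac1n\sum_iE_\theta\{K_i(x)\mid X_i=y\}$$
and, with $\oplus$ denoting addition in $D$ modulo 1,
$$H(z)=\iint\left\{\kappa_\theta(y\oplus z,y)+\int_{D^c}\kappa_\theta(x,y)dx\right\}f_0(y)\,dy\,\Pi(\theta)\,d\theta,\qquad z\in D.$$
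Then $\int_DH=1$. By convexity of the negative part and Proposition 3.1(a),
$$\mathrm{neg}(H)\le\iint\mathrm{neg}(\kappa_\theta(\cdot,y))f_0(y)\,dy\,\Pi(\theta)\,d\theta\le\frac{U}{(1-\varepsilon)p}.\tag{3.5}$$
Let $\bar K$ be the even part of $H$. It has integral 1 and also satisfies the bound in (3.5).

Consider the variance. By Definition 2.2(a),
$$\kappa_\theta(x,y)=c_\theta(x)+\lambda_\theta(x,y),\qquad\lambda_\theta(x,y)=\sum_i\left[E_\theta\{\hat f(x)\mid X_i=y\}-E_\theta\hat f(x)\right],$$
where $c_\theta=(1/n)\sum_iE_\theta K_i$ is integrable. Hájek's projection and the Cauchy–Schwarz inequality give
$$\mathrm{Var}_\theta\hat f(x)\ge\sum_i\mathrm{Var}_\theta E_\theta\{\hat f(x)\mid X_i\}\ge\frac{(1-\varepsilon)p}{n}\int\lambda_\theta(x,y)^2f_0(y)dy .$$
In $H$, the integral over $D^c$ contributes a constant. The term $c_\theta(y\oplus z)$ contributes a periodic convolution with $f_0$, which is a trigonometric polynomial with no frequency in $\Lambda$. Applying Jensen's inequality to the remaining term, and then Bessel's inequality, shows that $\bar K\in L^2(D)$ and
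$$\frac1n\sum_\Lambda k_\eta^2\le\frac{\bar V}{(1-\varepsilon)p}.\tag{3.6}$$

Consider the bias. Let $b_\eta(\theta)=\int_D(E_\theta\hat f-f_\theta)e_\eta$. This is a polynomial in $\theta$, since $f_0/f_*$ is bounded and the MISE at $f_*$ is finite. Differentiating the product density and using (3.2),
$$\partial_\eta b_\eta=\int_D\int_De_\eta(x)\kappa_\theta(x,y)e_\eta(y)f_0(y)\,dy\,dx-1 .$$
Since $e_\eta(x)e_\eta(y)+e_{-\eta}(x)e_{-\eta}(y)=2\cos\eta\cdot(x-y)$,
$$\frac12\int(\partial_\eta b_\eta+\partial_{-\eta}b_{-\eta})\Pi\,d\theta=k_\eta-1 .$$
Integration by parts gives $(\int\partial_\eta b_\eta\,\Pi)^2\le J_\eta\int b_\eta^2\,\Pi$. Proposition 3.1(b), the symmetry of $w$ and Bessel's inequality then yield
$$Q\sum_\Lambda w_\eta\frac{(1-k_\eta)^2}{|\eta|^{2s}}\le(1+O(\varepsilon))\bar B.\tag{3.7}$$
Equations (3.5)–(3.7) give the conclusion for this $w$.

It remains to find one $\bar K$ for all $w$. The even functions with $\int_D\bar K=1$, $\mathrm{neg}(\bar K)\le A_0U$ and $\sum_\Lambda k_\eta^2\le nA_0R$ form a closed, bounded, convex subset of $L^2(D)$, which is weakly compact. On this set $\Phi$ is convex and weakly lower semicontinuous in $\bar K$, and it is affine in $w$. Under these conditions the minimax theorem of Fan (1953) gives $\min_{\bar K}\sup_w\Phi=\sup_w\min_{\bar K}\Phi$, and the right side is at most $A_0R$. □

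PROOF OF THEOREM 3.1. Take $\bar K$ from Proposition 3.2. Define $v=(1/n)\sum_\Lambda k_\eta^2$, and $b\ge0$ by $v+Qb^2=A_0R$. By symmetrization and monotone convergence,
$$\sum_\Lambda w_\eta\frac{(1-k_\eta)^2}{|\eta|^{2s}}\le b^2\quad\text{whenever }0\le w_\eta\le\gamma\text{ and }\sum w_\eta\le1.\tag{3.8}$$
In particular,
$$|1-k_\eta|\le\gamma^{-1/2}b|\eta|^s,\qquad\eta\in\Lambda.\tag{3.9}$$
Three modifications turn $\bar K$ into a kernel on $R^d$.

First, the coefficients with $|\eta|\le T$ are set equal to 1. Fix $\zeta\in\Gamma$ with $|\zeta|>2T$. For $\eta\in\Gamma\setminus\Lambda$, both $\zeta$ and $\zeta+\eta$ lie in $\Lambda$, and
$$0\le1-\cos\eta\cdot x\le2(1-\cos\zeta\cdot x)+2(1-\cos(\zeta+\eta)\cdot x)\le8 .$$
Integrating against $\bar K$ and using (3.9) gives $-2A_0U\le1-k_\eta\le8A_0U+Cb$. So
$$g(x)=\sum_{\eta\in\Gamma\setminus\Lambda}(1-k_\eta)\cos\eta\cdot x$$
satisfies $|g|\le C_1(U+b)$ for a constant $C_1$. By Parseval's identity, $\int_D(\bar K+g)^2\le nv+C$.

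Secondly, the function is localized. Choose a smooth even $\omega$, supported in the interior of $D$, with
$$0\le\omega\le\omega(0)=1,\qquad\mathcal F\omega\ge0,\qquad\int\omega\le\min\{\gamma,\varepsilon/C_1\}.$$
A normalized self-convolution of a narrow, even, nonnegative bump will do. Put $\tilde K=\omega(\bar K+g)$. Then
$$\mathrm{neg}(\tilde K)\le A_0U+\varepsilon(U+b),\qquad\|\tilde K\|^2\le nv+C.\tag{3.10}$$
For each $\xi\in R^d$, the numbers $\mathcal F\omega(\xi-\eta)$, $\eta\in\Gamma$, lie in $[0,\gamma]$. They sum to $\omega(0)=1$, being the Fourier coefficients of $\omega(x)e^{i\xi\cdot x}$. Hence
$$1-\tilde k(\xi)=\sum_\Lambda\mathcal F\omega(\xi-\eta)(1-k_\eta).\tag{3.11}$$
By the Cauchy–Schwarz inequality and (3.8),
$$|1-\tilde k(\xi)|^2\le b^2\sum_\Gamma\mathcal F\omega(\xi-\eta)|\eta|^{2s}\le b^2\{(1+\varepsilon)|\xi|^{2s}+C\}.$$
The last step uses $|\eta|^{2s}\le(1+\varepsilon)|\xi|^{2s}+C|\xi-\eta|^{2s}$ and the rapid decay of $\mathcal F\omega$. So there is a constant $T'$ such that $|1-\tilde k(\xi)|\le(1+\varepsilon)b|\xi|^s$ for $|\xi|\ge T'$.

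Thirdly, the transform is made flat near the origin. Let $\rho$ be smooth, even and compactly supported, with $0\le\rho\le1$ and $\rho=1$ on $\{|\xi|\le T'\}$. Define $K$ by
$$k=\tilde k+\rho(1-\tilde k).$$
Then $k(0)=1$ and $B(K)\le(1+\varepsilon)b$. Since $k^2\le\tilde k^2+\rho$, we have $\|K\|^2\le nv+C$. By (3.9) and (3.11), the derivatives of $\rho(1-\tilde k)$ of order at most $2d$ are bounded by $Cb$. This function has a fixed compact support, so $\int|K-\tilde K|\le Cb$. With (3.10) and $b\le C\sqrt R$,
$$\mathrm{neg}(K)\le(A_0+\varepsilon)U+C\sqrt R,\qquad M_n(K)\le(1+\varepsilon)^2A_0R+C/n .$$
This proves (ii). For (i), $p=1$, and $\varepsilon$ is taken small. □

## 4. MISE reduction for a given negative mass

The problem is now reduced to the function $P$.

DEFINITION 4.1. Pinsker's constant is
$$P_*=\min_{b>0}\left\{(2\pi)^{-d}\int[(1-b|\xi|^s)^+]^2d\xi+b^2\right\}>0 .$$
Pinsker's kernel $K_*$ is the inverse transform of $(1-|\xi|^s)^+$. Put $U_*=\mathrm{neg}(K_*)$ if $K_*$ is integrable, and $U_*=\infty$ otherwise. For $s>2$, put
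$$\alpha=\frac{d(s-2)}{2s+d},\qquad u_n=n^{-2/(d+4)} .$$

Note that $r_nu_n^{-\alpha}\asymp u_n^2$.

PROPOSITION 4.1. *$P$ is nonincreasing, convex and right continuous on $[0,\infty)$, and $P(U)\downarrow P_*$ as $U\to\infty$. For finite $U$, $P(U)=P_*$ if and only if $U\ge U_*$. Moreover, $U_*<\infty$ if and only if $d\le2$.*

PROOF. Monotonicity is clear. Convexity follows from that of $\mathrm{neg}(K)$, $\|K\|^2$ and $B(K)^2$.

Suppose that $\limsup\mathrm{neg}(K_j)\le U$ and that $\|K_j\|^2+B(K_j)^2$ has a finite limit $c$. Along a subsequence, $B(K_j)\to b$ and $K_j\to K$ weakly in $L^2$. Then $\int|K|\le1+2U$, and $|1-k|\le b|\xi|^s$ almost everywhere. Since $k$ is continuous, $k(0)=1$. So $K$ is a kernel with $\mathrm{neg}(K)\le U$ and $\|K\|^2+B(K)^2\le c$. This proves right continuity, and shows that a finite $P(U)$ is attained.

If $B(K)=b$, then $k\ge1-b|\xi|^s$. Hence $\|K\|^2+b^2\ge P_*$, with equality exactly when $k=(1-b|\xi|^s)^+$ for the minimizing $b$. This gives the criterion $U\ge U_*$. Approximating that function from above in $L^2$ by smooth, even, compactly supported functions bounded by 1 gives $P(U)\downarrow P_*$.

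Near the origin, $|\xi|^s$ agrees with the transform of an integrable function, since its dyadic pieces have inverse transforms of $L^1$ norm $O(2^{-js})$. Away from the origin, $(1-|\xi|^s)/(1-|\xi|^2)$ is smooth and positive. So $K_*$ is integrable exactly when the inverse transform of $(1-|\xi|^2)^+$ is. The latter is a multiple of $|x|^{-d/2-1}$ times the Bessel function of order $d/2+1$ at $|x|$, Stein and Weiss (1971, Chapter IV). It oscillates with amplitude of order $|x|^{-(d+3)/2}$, and is integrable exactly when $d<3$. □

Lower bounds for small $U$ rest on one inequality. Let $Z$ be a random vector, $F(x)=1-E\cos Z\cdot x$ and $t>0$. Since $\int KF=E\{1-k(Z)\}$ and $F=t+(F-t)^+-(t-F)^+$,
$$B(K)E|Z|^s\ge t-\int K^-F-\int K(t-F)^+.\tag{4.1}$$

PROPOSITION 4.2. *For $s\le2$, $P(0)<\infty$. For $s>2$, $P(U)\asymp\min\{1,U\}^{-\alpha}$ on $(0,\infty)$.*

PROOF. The standard normal kernel $G$ has $B(G)<\infty$ for $s\le2$. Let $s>2$. By Proposition 4.1 it suffices to consider small $U$.

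In (4.1) take $t=2U$ and $F(x)=1-\exp(-\tau^2|x|^2/2)$. Then $F\le1$, and $(t-F)^+$ is at most $t$ and vanishes for $|x|>C\sqrt U/\tau$. So $\mathrm{neg}(K)\le U$ implies
$$U\le C\{B(K)\tau^s+\|K\|U^{1+d/4}\tau^{-d/2}\}.$$
Choosing $\tau^{s+d/2}=U^{1+d/4}$ gives $P(U)\ge cU^2\tau^{-2s}=cU^{-\alpha}$.

Conversely, let $V$ have a smooth, even, compactly supported transform $\rho$, with $0\le\rho\le1$ and $\rho=1$ on the unit ball. For $h\le1$ put $K=G_h+V-G_h*V$, a two-scale form of the twicing of Stuetzle and Mittal (1979). Then $\mathrm{neg}(K)\le\int|V-G_h*V|\le Ch^2$ and $\|K\|^2\le Ch^{-d}$. Also $1-k=(1-e^{-h^2|\xi|^2/2})(1-\rho)$, so $B(K)\le Ch^2$. Take $h^2=U/C$. The best dilate of $K$ gives
$$P(U)\le C(h^{-d})^{2s/(2s+d)}(h^4)^{d/(2s+d)}\le CU^{-\alpha}.\qquad\square$$

THEOREM 4.1. (i) *For every $s>0$ and fixed $U\ge0$, $R_n(U)/r_n\to P(U)$. The limit is finite unless $U=0$ and $s>2$.*

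(ii) *If $s>2$ and $U_n/u_n\to\infty$, then $R_n(U_n)\sim r_nP(U_n)$.*

(iii) *If $s>2$, then for large $n$, uniformly in $U\ge0$,*
$$R_n(U)\asymp n^{-2s/(2s+d)}\min\{1,U+u_n\}^{-\alpha}.$$
*The lower bound also holds over $\mathcal S(f_*)$, for any $f_*$ bounded away from zero on some cube.*

PROOF. Let $\tau_n=(R_n(0)+1/n)^{1/2}$. For $s\le2$, Propositions 2.1 and 4.2 give $\tau_n\to0$. For $s>2$, $|f|_2$ is bounded on $\mathcal S$ because $|\mathcal Ff|\le1$. The normal kernel with bandwidth $n^{-1/(d+4)}$ then gives $\tau_n\le Cu_n$.

Apply Theorem 3.1(i) with $R=R_n(U)+1/n$, and use (2.1), $P\ge P_*$ and $1/n=o(r_n)$. For each $\delta>0$, all sufficiently large $n$ and all $U\ge0$,
$$(1-2\delta)\,r_nP((1+\delta)U+C\tau_n)\le R_n(U)\le r_nP(U).\tag{4.2}$$
Part (i) follows from monotonicity and right continuity.

For (ii), eventually $C\tau_n\le\delta U_n$. Convexity and Proposition 4.2 give
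$$P(U)-P((1+2\delta)U)\le4\delta P(U/2)\le C'\delta P(U),$$
with $C'$ independent of $U$ and $\delta$. Now use (4.2) and let $\delta\to0$.

For (iii), the lower bound follows from (4.2) and Proposition 4.2. So does the upper bound when $U\ge u_n$. When $U<u_n$, use $R_n(U)\le R_n(0)\le Cu_n^2$.

Finally, let an estimator have negative mass at most $U$ and maximum MISE $R$ on $\mathcal S(f_*)$. If $R>u_n^2$, the lower bound already holds. Otherwise Theorem 3.1(ii) gives $r_nP(AU+Cu_n)\le AR+C/n$, and Proposition 4.2 applies. □

COROLLARY 4.1. *Let $s>2$, and take maximum MISE over either class in Theorem 4.1(iii).*

(i) *Let a sequence of estimators have negative mass at most $U_n$. If the maximum MISE is $o(n^{-4/(d+4)})$, then $U_n/u_n\to\infty$. If it is $O(n^{-2s/(2s+d)})$, then $\liminf U_n>0$.*

(ii) *Let estimators be formed recursively by $n\hat f_n=(n-1)\hat f_{n-1}+L_n$, where $L_n$ is a probability density of any shape, chosen using $X_1,\dots,X_n$. If $\hat f_n$ does not depend on the order of the observations, its maximum MISE is at least $cn^{-4/(d+4)}$ for large $n$, with $c>0$.*

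PROOF. Part (i) is read from Theorem 4.1(iii). In part (ii), $L_n$ serves as $K_n$ in Definition 2.2. Exchanging $X_i$ with $X_n$ gives a nonnegative $K_i$ for every $i$, so $U=0$. □

COROLLARY 4.2. *Let a sequence of estimators have negative mass at most $U_n$ and MISE at most $(P_*+o(1))r_n$ on $\mathcal S$. Then $\liminf U_n\ge U_*$. For $d\le2$ there is such a sequence with $U_n=U_*<\infty$. For $d\ge3$ such sequences exist, but each has $U_n\to\infty$.*

PROOF. If $U_n\le U<U_*$ along a subsequence, Theorem 4.1(i) gives $P(U)\le P_*$, contrary to Proposition 4.1. Existence follows from Propositions 2.1 and 4.1. □

Corollary 4.2 has a consequence that does not mention kernels. Suppose that changing one observation changes $\hat f$ by at most $S/n$ in $L^1$. Let $K_i$ be a fixed density plus $n$ times the change in $\hat f$ when the $i$-th observation is moved from 0 to $X_i$. That change has integral zero, so $\mathrm{neg}(K_i)\le S/2$. Thus, for $d\ge3$, no sequence of estimators with $L^1$ sensitivity $O(1/n)$ attains Pinsker's constant.

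## 5. Small negative mass in the univariate case

Here $d=1$ and $s\ge3$. Minimizing over dilations gives
$$P(U)=(2s+1)(2s)^{-2s/(2s+1)}\inf_{\mathrm{neg}(K)\le U}\{\|K\|^{2s}B(K)\}^{2/(2s+1)}.\tag{5.1}$$
The product $\|K\|^{2s}B(K)$ is invariant under dilation.

The negative mass has to cancel a bias proportional to $f''$. This is a form of Stechkin's (1967) problem of approximating a derivative by a bounded operator. The periodic multiplier with alternating coefficients used below is a device from that literature, cf. Arestov (1996).

DEFINITION 5.1. Let $L(x)=(3/4)(1-x^2)^+$ be the Epanechnikov kernel, with transform $\ell$, and put
$$h^2=\frac{20sU}{s-2},\qquad a_j=\frac{4(s-1)(s-2)}{(j\pi)^3}\int_0^1\xi^{s-3}\sin(j\pi\xi)\,d\xi ,$$
$$K^U(x)=L_h(x)+\frac{h^2}{10}\sum_{j\ge1}a_j\left\{L_h(x)-\frac{L_h(x-j\pi)+L_h(x+j\pi)}2\right\}.$$

Since $\xi^{s-3}$ is nonnegative and nondecreasing, $a_j\ge0$ for odd $j$ and $a_j\le0$ for even $j$. Note that $\|L_h\|^2=3/(5h)$.

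PROPOSITION 5.1. *As $U\to0$, there is a kernel $K$ within $O(U^2)$ of $K^U$ in $L^1$ and $L^2$ such that*
$$\mathrm{neg}(K)\le U+O(U^2),\qquad\|K\|^2\sim\frac3{5h},\qquad B(K)\le(1+o(1))\frac{4U}{s-2}.$$

PROOF. Let $q_0(\xi)=\xi^2-(2/s)|\xi|^s$, and let $q$ be the function of period 2 that equals $q_0$ on $[-1,1]$. Since $q_0(0)=q_0'(0)=q_0'(1)=0$, three integrations by parts give
$$q(\xi)=\sum_{j\ge1}a_j(1-\cos j\pi\xi).$$
In particular, $\sum_{j\text{ odd}}a_j=q(1)/2=(s-2)/(2s)$. Put $\lambda=h^2/10$. Then $\mathcal FK^U(\xi)=\ell(h\xi)(1+\lambda q(\xi))$. For small $U$,
$$\mathrm{neg}(K^U)\le\lambda\frac{s-2}{2s}=U,\qquad\|K^U\|=(1+O(U))\|L_h\| .$$

Next,
$$0\le\xi^2-q(\xi)\le(2/s)|\xi|^s\quad\text{for all }\xi.\tag{5.2}$$
The first inequality is clear. The second says that $q_0\le q$. For $0\le t\le1$ we have $q_0(1+t)\le q_0(1-t)=q(1+t)$, because $q_0'(1)=0$ and $q_0'''\le0$ on $(0,\infty)$. For $\xi\ge2$, $q_0(\xi)\le q_0(2)\le0\le q(\xi)$.

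Write $1-\mathcal FK^U=\lambda(\xi^2-q)+\Delta$, where
$$\Delta(\xi)=\{1-\ell(h\xi)-\lambda\xi^2\}+\lambda q(\xi)\{1-\ell(h\xi)\}.$$
As $L$ has variance $1/5$, $|\Delta|\le C\min\{h^4\xi^4,h^2\xi^2\}\le Ch^3|\xi|^3$. With $\rho$ as in the proof of Proposition 4.2, define $k=\mathcal FK^U+\rho\Delta$. Then $1-k=\lambda(\xi^2-q)+(1-\rho)\Delta$. By (5.2) and $s\ge3$,
$$B(K)\le2\lambda/s+Ch^3=(1+o(1))\,4U/(s-2).$$

The functions $\rho\{1-\ell(h\xi)-\lambda\xi^2\}$ and $\rho\{1-\ell(h\xi)\}$ have a fixed compact support, and their $C^2$ norms are $O(h^4)$ and $O(h^2)$. Also $q$ is the transform of a finite signed measure. So the inverse transform of $\rho\Delta$ is $O(h^4)=O(U^2)$ in $L^1$ and $L^2$. □

PROPOSITION 5.2. *As $U\to0$, let kernels $K$ have $\mathrm{neg}(K)\le U$ and be dilated so that $\|K\|^2=3/(5h)$. Then $B(K)\ge(1-o(1))\,4U/(s-2)$. If $B(K)\sim4U/(s-2)$, then*
$$\|K-L_h\|=o(\|L_h\|),\qquad\int K^-(x)(1+\cos x)\,dx=o(U).$$

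PROOF. Fix $\varepsilon>0$. In (4.1) take $t=h^2/2$, and let $Z$ be normal with mean 1 and variance $\varepsilon$. Then
$$F(x)=1-e^{-\varepsilon x^2/2}\cos x .$$
This function lies in $[0,2]$ and is bounded away from zero outside each neighborhood of the origin. As $U\to0$,
$$t^{-1}(t-F(hx))^+\to(1-(1+\varepsilon)x^2)^+\quad\text{in }L^2.\tag{5.3}$$
So, for small $U$, $\|(t-F)^+\|^2\le16t^2h/15$ and $\|K\|\,\|(t-F)^+\|\le4t/5$. Since $t/5-2U=4U/(s-2)$, inequality (4.1) becomes
$$B(K)E|Z|^s-\frac{4U}{s-2}\ge\left[2U-\int K^-F\right]+\left[\frac{4t}5-\int K(t-F)^+\right].\tag{5.4}$$
Both brackets are nonnegative, and $E|Z|^s\to1$ as $\varepsilon\to0$. This proves the bound.

Suppose that $B(K)\sim4U/(s-2)$. Then each bracket, divided by $U$, tends to zero as $U\to0$ and then $\varepsilon\to0$. The first bracket is at least
$$\int K^-(2-F)\ge\frac12\int K^-(x)(1+\cos x)\,dx .$$
The second shows that the angle in $L^2$ between $K$ and $(t-F)^+$ tends to zero in the same limit. By (5.3), so does the angle between $(t-F)^+$ and $L_h$. Finally, $\|K\|=\|L_h\|$. □

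THEOREM 5.1. *Let $d=1$ and $s\ge3$. If $U_n\to0$ and $n^{2/5}U_n\to\infty$, then*
$$R_n(U_n)\sim C_s\left(\frac{Q}{U_n^{s-2}}\right)^{1/(2s+1)}n^{-2s/(2s+1)},$$
*where*
$$C_s=(2s+1)\left\{\frac{16}{(s-2)^2}\left(\frac{9(s-2)}{2000s^3}\right)^s\right\}^{1/(2s+1)}.$$
*This risk is attained asymptotically by a dilate of the kernel in Proposition 5.1, constructed with $U=(1-o(1))U_n$, and also by the nonnegative estimator obtained from it in Proposition 2.1.*

PROOF. Apply Proposition 5.1 with $U-CU^2$ in place of $U$, so that the negative mass is at most $U$. With Proposition 5.2, this shows that
$$\inf_{\mathrm{neg}(K)\le U}\|K\|^{2s}B(K)\sim\left(\frac3{5h}\right)^s\frac{4U}{s-2}=\frac4{s-2}\left(\frac{9(s-2)}{500s}\right)^{s/2}U^{1-s/2}.$$
By (5.1), $P(U)\sim C_sU^{-(s-2)/(2s+1)}$. Theorem 4.1(ii) and Proposition 2.1 complete the proof. □

For $s=4$, $C_4\approx0.204$ and $a_j=24(-1)^{j+1}/(j\pi)^4$. The nearest pair of lobes carries the fraction $96/\pi^4\approx0.986$ of the negative mass.

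Sturgeon's rectangular kernel of order 4 spreads its negative mass evenly instead. Scaled to the support $[-1,1]$, it has $\|K\|^2\sim1/(2\sqrt U)$, $\int x^4K^-\sim U/5$ and $\int x^4K^+=O(U^2)$. Taylor's formula gives $B(K)\sim U/120$, so $\|K\|^8B(K)\sim1/(1920U)$. The optimum is $0.000162/U$. Thus, in the range of Theorem 5.1, his kernel at its best bandwidth has the optimal order, and its bound $M_n$ is asymptotically about 1.30 times the minimax risk.

So, in terms of maximum MISE over Sobolev classes, adaptive asymmetry gives no first order advantage over a fixed symmetric kernel with the same negative mass, in the ranges of Theorem 4.1(i) with $P(U)<\infty$ and of Theorem 4.1(ii). For $s>2$, a scheme of skewed nonnegative kernels improves on the order $n^{-4/(d+4)}$ only by generating negative mass in the sense of Definition 2.2. These results do not exclude gains from skewing at a particular density or for small $n$. For $s>2$ and $U=O(n^{-2/(d+4)})$ they give the minimax order but leave the constant open.
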